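# An elementary proof of the consensus theorem for sign-preserving nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Everts, Camlibel and van der Schaft proved that all Filippov solutions of $\dot x=f(-Lx)$ reach consensus if the node nonlinearities are sign preserving, measurable and locally essentially bounded, and the roots of the digraph satisfy one of three conditions. We give a short, self-contained proof of this theorem under the same hypotheses. It uses neither generalized gradients nor an invariance principle. Convergence follows by choosing a limit point with as few maximal components as possible. The same argument gives their theorem for edge nonlinearities with matching limits at the origin on connected undirected graphs. Their theorem combining node and continuous edge nonlinearities needs an additional hypothesis: we give a counterexample and prove a corrected version.

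*Key words:* Multi-agent systems; Consensus; Filippov solutions; Limit points.

## 1 Introduction

Discontinuous consensus protocols appear when agents act on signs or quantized values of their disagreement. Their Filippov solutions need not be unique, and agents that already agree may drift together. Wei, Everts, Camlibel and van der Schaft [11, Theorem 7] found conditions on the roots of the communication graph that exclude this drift and guarantee consensus for arbitrary sign-preserving node nonlinearities. This paper gives an elementary proof of their theorem.

Earlier work can be grouped by the regularity of the dynamics. For linear or continuous dynamics, Moreau [9] and Lin, Francis and Maggiore [7] use the monotonicity of the extreme states, and the idea that agents leave an extreme value one after another along the graph. In discrete time, Krause [6] and Lorenz and Lorenz [8] compare a limit point of the trajectory with its image under a continuous averaging map. For discontinuous dynamics, the analysis in [3,11,12] rests on nonsmooth Lyapunov theory. In particular, the proof in [11] uses regular functions and generalized gradients [2], set-valued Lie derivatives and their chain rule [1], a calculus for Filippov maps [10], and a nonsmooth LaSalle principle [1,4].

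Our contribution is a proof that needs none of these tools. Its only analytic ingredients are the fundamental theorem of calculus for absolutely continuous functions, elementary facts on null sets, and the Bolzano–Weierstrass theorem. From [11] we keep the monotonicity of the maximum, the case distinction according to whether all roots attain it, and, for edge nonlinearities, summation over the maximal agents. The invariance principle is replaced by a counting argument on limit points. This argument combines the two older ideas above in a form that needs neither continuity of the dynamics nor uniqueness of solutions.

Section 2 fixes notation. The main theorem is proved in Section 3.2. Sections 3.3 and 3.4 apply the same lemma to edge nonlinearities and to combined nonlinearities, and Section 4 concludes.

## 2 Preliminaries and notation

Let $\mathcal G$ be a digraph on $\mathcal I=\{1,\dots,n\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a *neighbor* of $i$. The Laplacian is given by $(-Ly)_i=\sum_j a_{ij}(y_j-y_i)$, and $\mathcal G$ is undirected if $a_{ij}=a_{ji}$ for all $i,j$. A *root* is a node from which every other node can be reached by a directed path. Every neighbor of a root is therefore a root.

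We write $e_1,\dots,e_n$ for the standard basis and $\mathbf 1=e_1+\dots+e_n$. For $p\in\mathbb R^n$, let
$$\alpha(p)=\{k\in\mathcal I : p_k=\max_i p_i\}.$$
A *weight at $p$* is a nonzero vector $w\ge0$ that vanishes outside $\alpha(p)$.

The Filippov map of a locally essentially bounded function $h$ is
$$\mathcal F[h](p)=\bigcap_{\rho>0}\ \bigcap_{N\text{ null}}\overline{\mathrm{co}}\;h\big(B(p,\rho)\setminus N\big),$$
where $B(p,\rho)$ is the open ball. A *solution* of $\dot x=h(x)$ is a locally absolutely continuous curve with $\dot x(t)\in\mathcal F[h](x(t))$ for almost every $t$. As in [11], solutions are taken on $[0,\infty)$; see also Remark 5. The following fact is immediate from the definition.

**(F)** If $h$ takes values in a closed convex set $C$ almost everywhere on an open set $U$, then $\mathcal F[h](p)\subseteq C$ for every $p\in U$.

For a real function $\psi$, we denote by $\operatorname{ess\,limsup}_{y\to p}\psi(y)$ the infimum of all $c$ such that $\psi\le c$ almost everywhere on some neighborhood of $p$.

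## 3 Main results

### 3.1 Problem formulation

The model of [11] is
$$\dot x_i=h_i(x):=f_i(u_i(x)),\qquad u_i(x):=\sum_{j}a_{ij}\,g_{ij}(x_j-x_i). \tag{1}$$
A solution *achieves consensus* if $x(t)\to\eta\mathbf 1$ for some constant $\eta\in\mathbb R$.

**Definition 1** ([11]). A function $\varphi:\mathbb R\to\mathbb R$ is *sign preserving* if $\varphi(0)=0$ and, for every $s\ne0$, both $s\varphi(s)$ and $\min s\mathcal F[\varphi](s)$ are positive.

**Assumption 2.** Each $f_i$ and each $g_{ij}$ is sign preserving, Lebesgue measurable and locally essentially bounded.

Assumption 2 is in force for all systems of the form (1). For such a function $\varphi$, the set $\mathcal F[\varphi](s)$ is the intersection over $\rho>0$ of the nested intervals $[\operatorname{ess\,inf}_{B(s,\rho)}\varphi,\ \operatorname{ess\,sup}_{B(s,\rho)}\varphi]$. Its maximum is thus the essential upper limit of $\varphi$ at $s$, which is negative when $s<0$. Preimages of null sets under a nonzero linear functional are null. Hence, for every linear $u:\mathbb R^n\to\mathbb R$, the function $\varphi\circ u$ is locally essentially bounded, and
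$$u(p)<0\quad\Longrightarrow\quad\operatorname*{ess\,limsup}_{y\to p}\varphi(u(y))<0. \tag{2}$$

We treat minima by reflection. If $x$ solves $\dot x=h(x)$, then $-x$ solves the equation with right-hand side $\tilde h(y):=-h(-y)$. For system (1), this replaces each nonlinearity $\varphi$ by $s\mapsto-\varphi(-s)$, which preserves Assumption 2 and the hypotheses of each theorem below.

### 3.2 Node nonlinearity

Here every $g_{ij}$ is the identity, so that (1) reads
$$\dot x=f(-Lx). \tag{3}$$
The existence of a root does not suffice for consensus. On the undirected triangle with unit weights and all $f_i=\operatorname{sign}$, the curve $x(t)=\frac t3\mathbf 1$ is a solution [11, Example 5].

We begin with a lemma that contains all the reasoning about trajectories.

**Lemma 3.** *Let $h:\mathbb R^n\to\mathbb R^n$ be locally essentially bounded and let $r\in\mathcal I$. Suppose that $h$ has the following property, and that $\tilde h$ has it too.*

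**(P)** *At every $p\in\mathbb R^n$ there is a weight $w$ such that $\operatorname{ess\,limsup}_{y\to p}w^\top h(y)\le0$, with strict inequality if $r\notin\alpha(p)$.*

*Then every solution of $\dot x=h(x)$ stays in $[\min_ix_i(0),\max_ix_i(0)]^n$ and achieves consensus.*

**Proof.** *Step 1: the maximum does not increase.* The function $M(t)=\max_ix_i(t)$ is locally absolutely continuous. So for almost every $t>0$, both $M$ and $x$ are differentiable at $t$ and $\dot x(t)\in\mathcal F[h](x(t))$. Fix such a $t$. For $k\in\alpha(x(t))$, the nonnegative function $M-x_k$ vanishes at $t$, so $\dot x_k(t)=\dot M(t)$. With the weight that (P) provides at $x(t)$, fact (F) gives
$$(w^\top\mathbf 1)\,\dot M(t)=w^\top\dot x(t)\le0 .$$
Thus $M$ is nonincreasing and, by reflection, $\min_ix_i$ is nondecreasing. The solution stays in the stated cube, and $M(t)$ has a finite limit $M_\infty$. Since $h$ is essentially bounded near the cube, (F) also shows that $x$ is Lipschitz, with some constant $K>0$.

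*Step 2: $x_r(t)\to M_\infty$.* Every limit point of $x(t)$ as $t\to\infty$ has largest component $M_\infty$. Suppose that some limit point $p$ has $r\notin\alpha(p)$. Among all such limit points, choose $p=\lim_\ell x(t_\ell)$, $t_\ell\to\infty$, with $|\alpha(p)|$ as small as possible.

By (P), there are a weight $w$ at $p$ and numbers $\delta,\rho>0$ such that $w^\top h\le-\delta$ almost everywhere on $U=B(p,2\rho)$. Shrink $\rho$ so that $y_i<M_\infty$ for all $y\in U$ and $i\notin\alpha(p)$, and put $\tau=\rho/K$. For large $\ell$, the solution stays in $U$ during $[t_\ell,t_\ell+\tau]$, and there $w^\top\dot x\le-\delta$ almost everywhere by (F). A subsequence of $x(t_\ell+\tau)$ therefore converges to a limit point $q$ with
$$\|q-p\|\le\rho,\qquad w^\top q\le w^\top p-\delta\tau. \tag{4}$$
Since $q\in U$ and $\max_iq_i=M_\infty$, we have $\alpha(q)\subseteq\alpha(p)$. In particular $r\notin\alpha(q)$, so minimality forces $\alpha(q)=\alpha(p)$. But then $q$ and $p$ agree on the support of $w$, contradicting (4).

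Hence every limit point has $r$th component $M_\infty$, and $x_r(t)\to M_\infty$. By reflection, $x_r(t)$ also converges to the limit of $\min_ix_i(t)$. The maximum and the minimum thus have the same limit. ∎

**Theorem 4** ([11, Theorem 7]). *Consider system (3) under Assumption 2, and suppose that one of the following holds:*

1. *some root $i$ has $f_i$ continuous at the origin;*
2. *there is exactly one root;*
3. *there are exactly two roots, and for each root $i$ the limits $f_i(0^\pm)$ exist and satisfy $f_i(0^-)=-f_i(0^+)$.*

*Then every solution stays in $[\min_ix_i(0),\max_ix_i(0)]^n$ and achieves consensus.*

**Proof.** Each $u_i$ is linear, so $h$ is locally essentially bounded. Let $r$ be any root. The hypotheses are invariant under reflection, so by Lemma 3 it suffices to verify (P) for $h$. Fix $p\in\mathbb R^n$.

Suppose first that some root lies outside $\alpha(p)$. A path from it enters $\alpha(p)$ at a node $k$ that has a neighbor outside $\alpha(p)$. Then $u_k(p)<0$, and by (2) the weight $w=e_k$ gives strict inequality in (P).

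Suppose now that all roots lie in $\alpha(p)$. Then $r\in\alpha(p)$, so it suffices to find a weight with $w^\top h(y)\to0$ as $y\to p$. Since neighbors of roots are roots, $u_i(p)=0$ for every root $i$.

1. Take $w=e_i$, where $i$ is a root with $f_i$ continuous at the origin.
2. The root $r$ has no neighbors, so $h_r\equiv0$. Take $w=e_r$.
3. Let $i,j$ be the roots, and put $b_i=f_i(0^+)$ and $b_j=f_j(0^+)$. These numbers are finite and nonnegative. If one of them is zero, condition 1 holds. Otherwise take $w=b_je_i+b_ie_j$. The only neighbor of each root is the other root, so $u_i(y)$ has the sign of $y_j-y_i$ and $u_j(y)$ has the opposite sign. As $y\to p$, the pair $(h_i(y),h_j(y))$ tends to $(b_i,-b_j)$ on $\{y_j>y_i\}$ and to $(-b_i,b_j)$ on $\{y_j<y_i\}$, and it vanishes on $\{y_j=y_i\}$. In each case $b_jh_i(y)+b_ih_j(y)\to0$. ∎

**Remark 5.** Completeness of solutions is assumed in [11], but in Theorem 4 it is automatic. Step 1 shows that a solution on a finite interval $[0,T)$ is Lipschitz, so it has a limit at $T$. It can then be continued, because a measurable, locally essentially bounded right-hand side admits a local solution from every point [4,5].

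### 3.3 Edge nonlinearity

Now let every $f_i$ be the identity, so that
$$\dot x_i=\sum_ja_{ij}\,g_{ij}(x_j-x_i). \tag{5}$$
Lemma 3 applies again, with a different weight.

**Theorem 6** ([11, Theorem 15]). *Consider system (5) on a connected undirected graph under Assumption 2. Suppose that, whenever $a_{ij}>0$, the limits $g_{ij}(0^\pm)$ exist and $g_{ij}(0^-)=-g_{ji}(0^+)$. Then every solution achieves consensus.*

**Proof.** The right-hand side $h$ is locally essentially bounded by Section 3.1. By reflection, it suffices to verify (P) for $h$, with $r$ arbitrary. Fix $p$, let $S=\alpha(p)$, and take $w=\sum_{i\in S}e_i$. Then
$$w^\top h(y)=\sum_{\substack{i,j\in S\\ i<j}}a_{ij}\big[g_{ij}(y_j-y_i)+g_{ji}(y_i-y_j)\big]+\sum_{i\in S,\ j\notin S}a_{ij}\,g_{ij}(y_j-y_i).$$
The first sum tends to $0$ as $y\to p$, by the hypothesis on the one-sided limits. By (2), each term of the second sum with $a_{ij}>0$ has a negative essential upper limit at $p$. If $r\notin S$, connectivity provides at least one such term. ∎

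### 3.4 Combined node and edge nonlinearities

Theorem 19 of [11] concerns system (1) with continuous $g_{ij}$, under the three conditions of Theorem 4. Its printed conclusion refers to system (3), and read literally it is Theorem 4 again. The evident intention is consensus for system (1). This fails in full generality, because a continuous $g_{ij}$ can map a set of positive measure into a null set on which $f_i$ takes exceptional values.

**Example 7.** Let $n=2$, $a_{21}=1$ and $a_{12}=0$, and let $f_1$ be the identity. For $k\ge1$, put $J_k=[1+\frac1{2k},\,1+\frac1{2k-1}]$. Let $g_{21}$ be the odd continuous function that is the identity on $[0,1]$, equals $1+\frac1k$ on $J_k$, is affine between consecutive intervals $J_k$, and is constant on $[2,\infty)$. Let $f_2(1+\frac1k)=\frac1k$ for $k\ge1$, and $f_2(s)=s$ for all other $s$.

Since $f_2$ is the identity off a countable set, $\mathcal F[f_2](s)=\{s\}$ for all $s$. Assumption 2 holds, as do conditions 1 and 2 of Theorem 4. However, $h(y)=(0,\frac1k)^\top$ whenever $y_1-y_2\in J_k$. Every ball around $p=(1,0)^\top$ meets this strip in a set of positive measure for all large $k$. Hence $0\in\mathcal F[h](p)$, and $x(t)\equiv p$ is a solution that does not achieve consensus.

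Once this effect is excluded, the proof of Theorem 4 carries over.

**Theorem 8.** *Consider system (1) under Assumption 2, with continuous $g_{ij}$, and suppose that one of the conditions of Theorem 4 holds. Suppose also that each $i\in\mathcal I$ satisfies at least one of the following:*

*(a) $f_i$ is bounded on compact sets, and $|f_i|$ has a positive lower bound on every compact subset of $\mathbb R\setminus\{0\}$;*

*(b) $u_i\equiv0$, or $u_i^{-1}(N)$ is null for every null set $N\subset\mathbb R$.*

*Then every solution stays in $[\min_ix_i(0),\max_ix_i(0)]^n$ and achieves consensus.*

**Proof.** The proof of Theorem 4 uses linearity of $u_i$ for two facts: $h_i$ is locally essentially bounded, and $u_i(p)<0$ implies $\operatorname{ess\,limsup}_{y\to p}h_i(y)<0$. Since $u_i$ is continuous, both follow directly from (a), and they follow from (b) as in Section 3.1. The rest of that proof uses only the continuity of $u_i$ and the fact that $g_{ij}(y_j-y_i)$ has the sign of $y_j-y_i$. ∎

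Under Assumption 2, condition (a) holds for every nondecreasing $f_i$. It also holds for every $f_i$ that is continuous apart from finitely many jumps in each bounded interval.

## 4 Conclusion

The main theorem of [11] follows, under its original hypotheses, from two elementary observations. Maximal agents have equal velocities at almost every time, which makes the maximum nonincreasing. A limit point at which a root is not maximal yields another such point with fewer maximal agents, which forces consensus. The graph and the nonlinearities enter only through the choice of a weight in (P). The same observations prove the undirected edge theorem of [11] and, under the additional hypothesis of Theorem 8, the combined theorem.
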